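# DAGs with No Traps: Linear Constraints for Learning Non-Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous methods for learning Bayesian networks minimize a least-squares score under a non-convex acyclicity constraint. The problem has many local minima, and even its global minimum changes with the units of the variables. We remove both defects for linear models with non-Gaussian noise. The acyclicity constraint can be replaced by one linear equation per variable, computed from the data by regression. The true network is then the unique solution of a convex quadratic program, for every graph and all edge weights and noise variances. When the noise is skewed, this gives a closed form with two ordinary regressions per variable. For finite samples, three rounds of lasso estimate the incoming weights of every node at the rate $\sqrt{k\log d/n}$, where $k$ is the maximum in-degree. This is the minimax rate even when the causal order is known. The guarantee needs no faithfulness, no lower bound on edge weights and no bound on out-degree or depth.

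## 1 Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG), whose edges can often be read causally. Finding the DAG with the best score is NP-hard in general (Chickering, 1996), and most algorithms search over graphs or variable orders.

The NOTEARS method of Zheng et al. (2018) works instead with a weight matrix $W\in\mathbb R^{d\times d}$. At the population level it minimizes
$$F(W)=\tfrac12\,\mathbb E\|X-W^TX\|_2^2$$
subject to a smooth equation $h(W)=0$ that expresses acyclicity. Wei, Gao and Yu (2020) analyzed the Karush–Kuhn–Tucker (KKT) conditions of this problem, characterized its local minima, and gave a local search that reaches one. Their work leaves open how to reach the right one. For a generic covariance matrix, each of the $d!$ variable orders yields a local minimum. Moreover, when the noise variances differ, the true network need not be the global minimum (Loh and Bühlmann, 2014; Reisach et al., 2021).

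We settle this question for linear non-Gaussian acyclic models (Shimizu et al., 2006). Let $R_j$ be the residual from regressing $X_j$ on all other variables. If the noise is skewed, the true weight matrix is the unique solution of
$$\min_W\ F(W)\quad\text{s.t.}\quad W_{jj}=0,\quad \mathbb E\big[X_jR_j\,W_{\cdot j}^TX\big]=0,\qquad j=1,\dots,d.\tag{1}$$
The objective is that of NOTEARS, and the constraints are linear.

Section 2 derives the linear constraints from a Hadamard-product identity for acyclic matrices. Their coefficients are the unknown total effects of the true model.

Section 3 shows that these coefficients can be computed without knowing the graph. We treat skewed noise first (Theorem 1), then all non-Gaussian noise with finite variance (Theorem 2). The argument is local to each node and tolerates some confounding and feedback elsewhere.

Sections 4 and 5 turn to samples. We give a polynomial-time algorithm that treats all nodes in parallel. For well-conditioned models it attains the minimax rate of sparse regression with a known order (Theorem 5 and Proposition 6).

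**Further related work.** Deng et al. (2023a) improve local search by topological swaps. Deng et al. (2023b) prove global convergence of a homotopy for two variables with equal noise variances. Rey et al. (2026) obtain a better-behaved problem by assuming non-negative weights. Berrevoets et al. (2025) and Chaudhuri et al. (2026) propose continuous but non-convex formulations for non-Gaussian noise. To our knowledge, no exact convex formulation was known for signed weights and unknown variances.

Non-Gaussian models can also be learned by independent component analysis (ICA), which has polynomial-time spectral algorithms (Goyal et al., 2014). There is evidence that efficient ICA needs about $d^2$ samples (Auddy and Yuan, 2025). Theorem 5 shows that $O(d\log d)$ suffice for well-conditioned acyclic models, even dense ones.

Other methods build a causal order step by step (Shimizu et al., 2011; Wang and Drton, 2020; Zhao et al., 2022; Oh et al., 2025). The last of these attains optimal sample complexity for exact graph recovery. The high-dimensional guarantees in this line require margins, on the edge weights or on the test statistics, under which no step fails. Our estimation bound requires no such margin.

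The closest method is ancestor regression (Schultheiss and Bühlmann, 2023). It regresses a nonlinear function of $X_j$ on $X$ and finds that the coefficients of non-ancestors vanish. Adding $R_j$ to the response turns the coefficients into the structural equation itself. Our argument treats $X_j$ and $R_j$ as two measurements of one hidden variable. The use of third moments and characteristic functions for such measurements goes back to Geary (1942) and Kotlarski (1967).

## 2 Acyclicity as a linear constraint

Let $X\in\mathbb R^d$ satisfy
$$X=W^{*T}X+z,$$
where the support of $W^*$ is a DAG $\mathcal G$. The noise terms $z_j$ are independent, with mean zero and variances $\sigma_j^2\in(0,\infty)$. Write $\Sigma$ for the covariance of $X$, and put
$$\xi_j=z_j/\sigma_j,\qquad T=(I-W^*)^{-1}.$$
The entry $T_{ij}$ is the total effect of $i$ on $j$. All proofs are in Appendix A.

**Lemma 1.** We have $T_{jj}=1$ for all $j$ and $W^*\circ T^T=0$. Equivalently, $(I-W^*)\circ T^T=I$.

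This is the classical fact that a triangular system has identity relative gain array (Bristol, 1966). It is also a signed counterpart of the condition $A\circ\nabla h(A)=0$ in Lemma 4 of Wei et al. (2020). Indeed, $T^T$ is the gradient at $W^*$ of $-\log\det(I-W)$, the function underlying Bello et al. (2022). If this gradient were known, acyclicity could be dropped.

**Lemma 2.** $W^*$ is the unique minimizer of $F(W)$ subject to $W_{jj}=0$ and $(TW)_{jj}=0$ for all $j$.

It therefore suffices to find each row of $T$ up to a scalar.

Call a linear combination of $X_1,\dots,X_d$ a *linear form*. Every linear form has a unique expansion $A=\sum_l a_l\xi_l$. We call $[A]=a$ its *noise coordinates*, and write $\|A\|=(\mathbb EA^2)^{1/2}=\|a\|_2$.

**Lemma 3.** For every $j$, $\ [X_j]\circ[R_j]=\|R_j\|^2e_j$.

Graphically, $X_j$ contains the noise of $j$ and its ancestors, while $R_j$ contains the noise of $j$ and its children. In a DAG these two sets meet only in $j$.

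## 3 Analysis of linearly constrained least squares

Noise coordinates are not observable. With non-Gaussian noise, however, a regression can extract the noise term that two linear forms share.

### 3.1 Skewed noise

Assume here that third moments are finite, and let $\kappa_l=\mathbb E\xi_l^3$. Independence gives
$$\mathbb E[AB\,\xi_l]=\kappa_l\,[A]_l\,[B]_l\tag{2}$$
for all linear forms $A,B$.

**Theorem 1.** The least-squares fit of $X_jR_j$ on $X$ is
$$\frac{\kappa_j\|R_j\|^2}{\sigma_j}\,\big(X_j-W_{\cdot j}^{*T}X\big).$$
If every $\kappa_j\neq0$, then $W^*$ is the unique solution and the only KKT point of (1).

The theorem covers the Gumbel and exponential benchmarks of Wei et al. (2020). When the variances are equal, $W^*$ is the global minimizer of $F$ over DAGs (Loh and Bühlmann, 2014, Theorem 7). In that case (1) solves the population NOTEARS problem in every dimension.

### 3.2 Arbitrary non-Gaussian noise

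For symmetric noise, (2) vanishes. We replace the product $AB$ by a bounded response. With $\varphi_A=\mathbb Ee^{\mathrm iA}$, define
$$Y(A,B)=\varphi_A\varphi_B\,e^{\mathrm i(A+B)}-\varphi_{A+B}\big(\varphi_B\,e^{\mathrm iA}+\varphi_A\,e^{\mathrm iB}\big).\tag{3}$$
Let $\phi_l(a)=\mathbb Ee^{\mathrm ia\xi_l}$ and $\psi_l(a)=\mathbb E[\xi_le^{\mathrm ia\xi_l}]$. The role of skewness is taken by
$$D_l(a,b)=\phi_l(a)\phi_l(b)\psi_l(a+b)-\phi_l(a+b)\big(\phi_l(b)\psi_l(a)+\phi_l(a)\psi_l(b)\big).$$

**Lemma 4.**

(a) If $[A]=a$ and $[B]=b$, then
$$\mathbb E[Y(A,B)\,\xi_l]=D_l(a_l,b_l)\prod_{m\ne l}\phi_m(a_m)\phi_m(b_m)\phi_m(a_m+b_m).$$

(b) $D_l$ vanishes on both axes, and its first partial derivatives are at most $6$ in modulus. If $\mathbb E|\xi_l|^3<\infty$, then $|D_l(a,b)|\le12\,\mathbb E|\xi_l|^3\,|ab|$.

(c) If $\xi_l$ is Gaussian, then $D_l\equiv0$. Otherwise $D_l$ takes non-zero values in every neighborhood of the origin.

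**Theorem 2.** Suppose that no $z_j$ is Gaussian, and let $\mathcal U$ be any neighborhood of the origin in $\mathbb R^2$. Then $W^*$ is the unique solution and the only KKT point of
$$\min_W\ F(W)\quad\text{s.t.}\quad W_{jj}=0,\quad \mathbb E\big[Y(sX_j,tR_j)\,W_{\cdot j}^TX\big]=0\quad\text{for all } j \text{ and } (s,t)\in\mathcal U.\tag{4}$$
Each vector $\mathbb E[Y(sX_j,tR_j)X]$ is a scalar multiple of row $j$ of $T$. For each $j$ it therefore suffices to keep one pair $(s,t)$ at which this vector is non-zero.

Programs (1) and (4) minimize a strongly convex quadratic over a subspace. Projected gradient descent with step $1/\|\Sigma\|$ thus converges linearly to $W^*$ from any starting point. Rescaling the variables produces another model of the same kind, so the recovered graph does not depend on their units.

### 3.3 Gaussian noise, confounding and feedback

Some non-Gaussianity is necessary, since an edge between two Gaussian variables cannot be oriented in isolation. The usual condition of at most one Gaussian noise term is covered by the next result.

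**Proposition 3.** The noise $z_j$ is Gaussian if and only if $\mathbb E[Y(sX_j,tR_j)X]=0$ for all $(s,t)\in\mathcal U$. Let $\mathcal N$ be the set of the other nodes. Program (4) returns $W^*_{\cdot l}$ for every $l\in\mathcal N$, and its constraints determine $T_{l\cdot}$. If no edge joins two nodes outside $\mathcal N$, then
$$T_{j\cdot}=e_j^T+\sum_{l\in\mathcal N}W^*_{jl}T_{l\cdot}\qquad(j\notin\mathcal N),$$
so Lemma 2 yields the remaining columns.

Recovering a single column requires little of the rest of the model.

**Proposition 4.** Let $X=W^{*T}X+z$, where $W^*$ has zero diagonal, $I-W^*$ is invertible, and $z$ is centered with non-singular covariance. Cycles and dependent noise terms are allowed. Fix $j$, and suppose the other nodes can be partitioned into $\mathcal A$ and $\mathcal B$ so that:

- $\mathcal A$ contains the ancestors of $j$, and $\mathcal B$ contains its children;
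- $z_{\mathcal A}$, $z_j$ and $z_{\mathcal B}$ are mutually independent.

If $z_j$ is not Gaussian, then column $j$ of the solution of (4) is $W^*_{\cdot j}$.

## 4 Algorithms

### 4.1 A closed form

Let $\mathbf X\in\mathbb R^{n\times d}$ be the data matrix. The sample version of Theorem 1 is
$$\Theta=(\mathbf X^T\mathbf X)^{-1},\qquad B=\Theta\,\mathbf X^T\big(\mathbf X\circ(\mathbf X\Theta)\big),\qquad \widehat W=I-B\operatorname{diag}(B)^{-1}.$$
For $n\ge d$ this takes $O(nd^2)$ operations. For fixed $d$ and skewed noise it is consistent by the law of large numbers.

### 4.2 Three rounds of lasso

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on a batch of $n$ samples. The lasso of a response $y$ with penalty $\lambda$ minimizes $\frac12\|y-b^TX\|_n^2+\lambda\|b\|_1$.

In high dimensions $R_j$ may be impossible to estimate, because a node with many children has a dense regression on the other variables. We do not need to estimate it. It is enough to find a linear form that contains $z_j$ and little of any ancestor's noise. The optimality conditions of the lasso give this property even when the regression is dense.

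The resulting estimate of $z_j$ converges slowly. Applying (3) to two copies of it squares the error, as in fixed-point iterations for ICA (Hyvärinen, 1999).

**Algorithm 1** (run separately for each node $j$)

*Input:* three independent batches of $n$ samples, penalties $\lambda_1,\lambda_2$, and a finite grid $\mathcal S\subset[-\frac12,\frac12]^2$.

1. On batch 1, compute the lasso $\hat\beta$ of $X_j$ on $X_{-j}$ with penalty $\lambda_1$. Set $\widehat R=X_j-\hat\beta^TX_{-j}$.
2. On batch 2, compute $\tilde z=\mathrm{Shared}(X_j,\widehat R/3)$.
3. On batch 3, compute $\hat z=\mathrm{Shared}(\tilde z/2,\tilde z/2)$.
4. Return the vector $\widehat W_{\cdot j}$ for which $\hat z=X_j-\widehat W_{\cdot j}^TX$.

*Subroutine* $\mathrm{Shared}(A,B)$:

1. For each $(s,t)\in\mathcal S$, form $Y(sA,tB)$ with the three expectations in (3) replaced by batch means.
2. Compute the lasso of its real part and of its imaginary part on all of $X$, with penalty $\lambda_2$.
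3. Among these $2|\mathcal S|$ fits, take the one $\hat b$ with the largest $|\hat b_j|$. Return $\hat b^TX/\hat b_j$.

## 5 Finite-sample guarantees

We assume the following, with $k,K\ge1$ and $\rho\in(0,1]$.

- **(A1)** Every node has at most $k$ parents.
- **(A2)** $\Sigma_{ii}\le1$ for all $i$, and $\Sigma\succeq\rho^2I$.
- **(A3)** The noise is sub-exponential: $(\mathbb E|\xi_l|^p)^{1/p}\le Kp$ for all $l$ and $p\ge1$.

Condition (A2) is in effect a condition on correlations. If the correlation matrix has smallest eigenvalue at least $4\rho^2$, then (A2) holds after any rescaling that puts the variances in $[\frac14,1]$. A preliminary batch supplies such a rescaling.

We measure the non-Gaussianity of node $j$ by
$$\gamma_j=\max\big\{|D_j(a,b)|:\ |a|,|b|\le\rho^2/24\big\}.$$
This depends only on $\rho$ and the law of $\xi_j$. By Lemma 4(c), it is positive for every non-Gaussian law. If $\kappa_j'$ is the excess kurtosis, then expanding $\log\phi_j$ gives
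$$D_j(a,a)=-\phi_j(a)^2\phi_j(2a)\big(\kappa_ja^2+\mathrm i\kappa_j'a^3+O(a^4)\big).$$
Thus $1/\gamma_j$ is at most polynomial in $K$, $1/\rho$ and $1/\max(|\kappa_j|,|\kappa'_j|)$.

**Theorem 5.** There are an absolute constant $C_0$ and a quantity $C_1$, polynomial in $K$, $1/\rho$ and $1/\gamma$, with the following property. Assume (A1)–(A3), let $\gamma,\delta\in(0,1)$, and put
$$L=\log\frac{ed}{\gamma\delta},\qquad \eta=\sqrt{kL/n}.$$
Run Algorithm 1 with $\lambda_1=\sqrt{\eta/k}$ and $\lambda_2=C_0K^2\sqrt{L/n}$. Use a grid of $O(\gamma^{-2})$ points that comes within $\gamma/24$, in both coordinates, of every point of $[-\frac12,\frac12]^2$.

If $n\ge\max(C_1kL,\ L^3)$, then with probability at least $1-\delta$,
$$\|\widehat W_{\cdot j}-W^*_{\cdot j}\|_2\le C_1\sqrt{\frac{kL}{n}}\qquad\text{for every } j \text{ with } \gamma_j\ge\gamma.$$

The algorithm solves $O(d/\gamma^2)$ lasso problems in three parallel rounds.

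Suppose that all $\gamma_j\ge\gamma$, and set to zero the entries of $\widehat W$ of magnitude at most $C_1\eta$. On the event of the theorem, the remaining edges form a subgraph of $\mathcal G$ and are therefore acyclic. They include every edge with $|W^*_{ij}|>2C_1\eta$. If all edges are that strong, $\mathcal G$ is recovered exactly.

**Proposition 6.** There is an absolute constant $c>0$ with the following property. Let $d\ge9k$ and $n\ge k\log(d/k)$. Consider any estimator that is given $n$ samples and a causal order. There is a model with logistic noise, satisfying (A1) and (A2) with $\rho=1/3$, on which
$$\max_j\|\widehat W_{\cdot j}-W^*_{\cdot j}\|_2\ge c\sqrt{k\log(d/k)/n}$$
with probability at least $1/2$.

For fixed $K,\rho,\gamma,\delta$ and $k\le d^{0.99}$, the two bounds agree up to a constant factor. In this regime, not knowing the causal order costs nothing in the rate, even for a polynomial-time algorithm.

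## 6 Conclusion and future work

For linear non-Gaussian networks, the non-convex constraint of continuous structure learning can be exchanged for $d$ linear equations. The resulting program has the true network as its only KKT point, whatever the noise variances. A regularized version is minimax rate-optimal.

The results do not cover nonlinear mechanisms or, in general, edges between two nodes with Gaussian noise. We have not optimized the dependence on $\rho$ and $\gamma$, and we report no experiments. Deep graphs with large weights can have very small $\rho$. It would be useful to test whether our estimate is a good starting point for the local search of Wei et al. (2020) on such graphs.

## A Proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 1

Since $W^*$ is nilpotent, $T=\sum_{p\ge0}(W^*)^p$. Thus $T_{ji}$ is the total weight of the directed walks from $j$ to $i$. In a DAG, the only walk from $j$ to itself is the empty one, so $T_{jj}=1$. If $W^*_{ij}\neq0$, there is no walk from $j$ to $i$, so $T_{ji}=0$. ∎

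#### A.1.2 Proof of Lemma 2

By Lemma 1, $W^*$ is feasible. Since $X=T^Tz$, we have $\mathbb E[z_jX_i]=\sigma_j^2T_{ji}$. Let $W$ be feasible and put $\Delta=W-W^*$. Then
$$\mathbb E[z_j\,\Delta_{\cdot j}^TX]=\sigma_j^2(T\Delta)_{jj}=0,$$
and hence
$$\mathbb E(X_j-W_{\cdot j}^TX)^2=\mathbb E(z_j-\Delta_{\cdot j}^TX)^2=\sigma_j^2+\Delta_{\cdot j}^T\Sigma\Delta_{\cdot j}.\tag{5}$$
As $\Sigma$ is positive definite, each column is uniquely optimal at $\Delta_{\cdot j}=0$. ∎

#### A.1.3 Proof of Lemma 3

The form $(\Sigma^{-1}X)_j$ is uncorrelated with $X_i$ for $i\ne j$ and has covariance $1$ with $X_j$. The same holds for $R_j/\|R_j\|^2$, so the two forms are equal.

Let $\Omega$ be the covariance of $z$. Then $\Sigma^{-1}=(I-W^*)\Omega^{-1}(I-W^*)^T$ and $z=(I-W^*)^TX$, so
$$R_j=\|R_j\|^2\,e_j^T(I-W^*)\,\Omega^{-1}z.\tag{6}$$
It follows that $[R_j]_l=\|R_j\|^2(I-W^*)_{jl}/\sigma_l$. Also $[X_j]_l=\sigma_lT_{lj}$. Multiply these and apply Lemma 1. ∎

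### A.2 Proofs for Section 3

#### A.2.1 Proof of Theorem 1

The $\xi_l$ are an orthonormal basis of the linear forms. The fit of a response $y$ on $X$, defined by the normal equations, is therefore $\sum_l\mathbb E[y\xi_l]\xi_l$. For $y=X_jR_j$, equation (2) and Lemma 3 reduce this sum to $\kappa_j\|R_j\|^2\xi_j$. This is the first claim.

It follows that $\mathbb E[X_jR_jX_i]=\kappa_j\|R_j\|^2\sigma_jT_{ji}$. If every $\kappa_j\ne0$, the constraints of (1) are those of Lemma 2. Finally, every KKT point of a convex program is a minimizer. ∎

#### A.2.2 Proof of Lemma 4

(a) For a linear form with noise coordinates $u$, independence gives
$$\mathbb Ee^{\mathrm iu^T\xi}=\prod_m\phi_m(u_m),\qquad \mathbb E[\xi_le^{\mathrm iu^T\xi}]=\psi_l(u_l)\prod_{m\ne l}\phi_m(u_m).$$
Apply these with $u=a$, $b$ and $a+b$. Each of the three terms of $\mathbb E[Y(A,B)\xi_l]$ contains the stated product over $m\neq l$. The remaining factors add up to $D_l(a_l,b_l)$.

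(b) Drop the index $l$. Since $\phi(0)=1$ and $\psi(0)=0$, the function $D$ vanishes on the axes. The functions $\phi,\phi',\phi'',\psi,\psi'$ are bounded by $1$. Also $|\psi''|\le\mathbb E|\xi|^3$, and $\mathbb E|\xi|^3\ge1$.

Now $D$ is a signed sum of three products $f_1(a)f_2(b)f_3(a+b)$ with factors in $\{\phi,\psi\}$. A first derivative has six terms, each bounded by $1$. The mixed derivative has twelve terms, each bounded by $\mathbb E|\xi|^3$. Integrating it over the rectangle with corners $(0,0)$ and $(a,b)$ gives the last bound.

(c) In the Gaussian case $\psi(a)=\mathrm ia\phi(a)$, so $D\equiv0$.

Conversely, suppose that $D$ vanishes near the origin. There $\phi\ne0$, and the continuous function $\chi=\psi/\phi$ satisfies $\chi(a+b)=\chi(a)+\chi(b)$. Hence $\chi$ is linear near $0$, with slope $\chi'(0)=\mathrm i$. Since $\psi=-\mathrm i\phi'$, we get $\phi(a)=e^{-a^2/2}$ near $0$. Thus $\xi$ has all the moments of a standard Gaussian, and these determine its law. ∎

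#### A.2.3 Proofs of Theorem 2 and Proposition 3

Let $a=[X_j]$ and $b=[R_j]$. By Lemma 3, $a_lb_l=0$ for $l\ne j$, and $a_jb_j\ne0$. Lemma 4(a,b) then shows that $\mathbb E[Y(sX_j,tR_j)\xi_l]=0$ for $l\ne j$. Therefore
$$\mathbb E[Y(sX_j,tR_j)X_i]=c(s,t)\,\sigma_jT_{ji},\qquad c(s,t)=\mathbb E[Y(sX_j,tR_j)\xi_j].$$
Here $c(s,t)$ is $D_j(sa_j,tb_j)$ times a factor that is non-zero near the origin. By Lemma 4(c), $c$ vanishes throughout $\mathcal U$ exactly when $z_j$ is Gaussian.

For non-Gaussian $z_j$, the constraints on column $j$ are thus those of Lemma 2, and (5) identifies that column. The row $T_{j\cdot}$ is determined by the normalization $T_{jj}=1$. This proves Theorem 2 and the first claims of Proposition 3.

The formula in Proposition 3 is row $j$ of $T=I+W^*T$, since all children of $j$ lie in $\mathcal N$. ∎

#### A.2.4 Proof of Proposition 4

By the Cayley–Hamilton theorem, $T$ is a polynomial in $W^*$. So for $l\neq j$, we have $T_{lj}=0$ unless $l$ is an ancestor of $j$. No child of $j$ is an ancestor of $j$, so $T=I+W^*T$ gives $T_{jj}=1$. Consequently $(TW^*)_{jj}=T_{jj}-1=0$.

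The matrix $\Omega$ is block diagonal, and (6) remains valid. We can therefore write
$$A:=sX_j=s\sigma_j\xi_j+U,\qquad B:=tR_j=\frac{t\|R_j\|^2}{\sigma_j}\,\xi_j+V,$$
where $U$ is a function of $z_{\mathcal A}$ and $V$ is a function of $z_{\mathcal B}$. For $l\in\mathcal A$, independence of the three blocks gives
$$\varphi_A\,\mathbb E[z_le^{\mathrm i(A+B)}]=\varphi_{A+B}\,\mathbb E[z_le^{\mathrm iA}],\qquad \mathbb E[z_le^{\mathrm iB}]=0.$$
Hence $\mathbb E[Y(A,B)z_l]=0$. The case $l\in\mathcal B$ is symmetric. For $l=j$,
$$\mathbb E[Y(A,B)\xi_j]=\varphi_U^2\varphi_V^2\,D_j\big(s\sigma_j,\ t\|R_j\|^2/\sigma_j\big).$$
By Lemma 4(c), this is non-zero somewhere in $\mathcal U$. The constraints on column $j$ are again $W_{jj}=(TW)_{jj}=0$. Equation (5) still holds, because $z_j$ is uncorrelated with the other noise terms. ∎

### A.3 Proofs for Section 5

Below, $C$ denotes an absolute constant that may change between occurrences. The notation $O(\cdot)$ hides factors polynomial in $K$, $1/\rho$ and $1/\gamma$. A quantity is *small* if it is below the reciprocal of a sufficiently large such polynomial. Choosing $C_1$ large makes $\sqrt\eta$ small. Put $\eta_0=\sqrt{L/n}=\eta/\sqrt k$.

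By (A2), $\|b\|_2\le\|b^TX\|/\rho$ for every $b$. In particular, $\rho\le\sigma_l\le1$, and
$$\xi_l=m_l^TX,\qquad m_l=\frac{e_l-W^*_{\cdot l}}{\sigma_l},\qquad \|m_l\|_1\le\frac{\sqrt{k+1}}{\rho}.\tag{7}$$

#### A.3.1 Concentration inequalities

We use three known facts.

**(F1)** Under (A3), every linear form satisfies $(\mathbb E|A|^p)^{1/p}\le CKp\|A\|$ for $p\geq1$. This follows from Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2).

**(F2)** Suppose that $(\mathbb E|V|^p)^{1/p}\le Mp^2$ for all $p\ge1$. With probability at least $1-2e^{-u}$, the mean of $n$ independent copies of $V$ is within $CM(\sqrt{u/n}+u^2/n)$ of $\mathbb EV$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

**(F3)** Suppose that $\mathbb EA^4\le H\|A\|^4$ for all linear forms in $q$ given variables. If $n\ge CH(q+u)$, then with probability at least $1-e^{-u}$, all these forms satisfy $\|A\|_n^2\ge\frac12\|A\|^2$ (Oliveira, 2016, Theorem 1.1).

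We apply (F2) to at most $Cd^2/\gamma^2$ variables, each fixed given the earlier batches. Take $u=CL$. Since $n\ge L^3$, each deviation is at most $CM\eta_0$, and the total failure probability is at most $\delta/2$. In particular, on each batch,
$$\|X_i\|_n^2\le2,\qquad \big|\langle\xi_l,X_i\rangle_n-\mathbb E[\xi_lX_i]\big|\le CK^2\eta_0\qquad\text{for all } i,l.\tag{8}$$

**Lemma 5.** With probability at least $1-\delta/2$, on each batch,
$$\|b^TX\|_n^2\ge\tfrac12\|b^TX\|^2-CK^4\eta_0^2\|b\|_1^2\qquad\text{for all } b\in\mathbb R^d.\tag{9}$$

*Proof.* We follow Oliveira's transfer argument. Let $q=\lfloor n/(CK^4L)\rfloor\ge2$. Let $Q$ be the empirical second-moment matrix minus $\Sigma/2$. By (F1), (F3) and a union bound over at most $d^q$ supports, $Q$ is non-negative on all $q$-sparse vectors. By (F2), also $Q_{ii}\le2$ for all $i$. These events have the stated probability when $C$ is large.

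For $b\neq0$, consider the random vector that equals $\|b\|_1\operatorname{sign}(b_i)e_i$ with probability $|b_i|/\|b\|_1$. The average $\bar b$ of $q$ independent copies is $q$-sparse, so
$$0\le\mathbb E[\bar b^TQ\bar b]\le(1-1/q)\,b^TQb+2\|b\|_1^2/q.$$
Rearranging gives (9). ∎

From now on we work on the event that (9) and all applications of (F2) hold. Fix $j$ with $\gamma_j\ge\gamma$.

Call a pair of linear forms $(A,B)$ *$\epsilon$-good* if
$$\|A\|,\|B\|\le1,\qquad [A]_j,[B]_j\ge\frac{\rho^2}{12},\qquad \sum_{l\ne j}[A]_l^2[B]_l^2\le\epsilon^2.$$

#### A.3.2 The first lasso

**Lemma 6.** The pair $(X_j,\widehat R/3)$ is $O(\sqrt\eta)$-good.

*Proof.* Write $\widehat R=v^TX$, so that $v_j=1$. Comparing $\hat\beta$ with the zero vector and using (8) gives
$$\tfrac12\|\widehat R\|_n^2+\lambda_1\|\hat\beta\|_1\le1.$$
Since $\lambda_1\le1$, we have $\|v\|_1\le2/\lambda_1$, and so $\eta_0\|v\|_1\le2\sqrt\eta$.

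By (9), $\|\widehat R\|_n^2\ge\frac12\|\widehat R\|^2-O(\eta)$. We also know that $\|\widehat R\|_n^2\le2$ and $\|\widehat R\|\ge\rho\|v\|_2\ge\rho$. Therefore
$$\|\widehat R\|\le3,\qquad \|\widehat R\|_n^2\ge\rho^2/2-O(\eta).$$

The optimality conditions of the lasso give
$$|\langle X_i,\widehat R\rangle_n|\le\lambda_1\quad(i\ne j),\qquad \langle X_j,\widehat R\rangle_n=\|\widehat R\|_n^2+\lambda_1\|\hat\beta\|_1.$$
By (8), $[\widehat R]_l=\mathbb E[\xi_l\widehat R]$ differs from $\langle\xi_l,\widehat R\rangle_n$ by at most $CK^2\eta_0\|v\|_1$. Expanding $\xi_l$ by (7) yields
$$\Big|[\widehat R]_l-(m_l)_j\langle X_j,\widehat R\rangle_n\Big|\le\lambda_1\|m_l\|_1+CK^2\eta_0\|v\|_1=O(\sqrt\eta).$$

For $l=j$ we have $(m_j)_j=1/\sigma_j\ge1$, so $[\widehat R]_j\ge\rho^2/4$. If $l$ is neither $j$ nor a child of $j$, then $(m_l)_j=0$, so $[\widehat R]_l=O(\sqrt\eta)$.

Finally, $[X_j]$ has norm at most $1$, vanishes on the children of $j$, and has $j$th entry $\sigma_j\ge\rho$. Hence $\sum_{l\ne j}[X_j]_l^2[\widehat R]_l^2=O(\eta)$. ∎

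#### A.3.3 The subroutine

**Lemma 7.** Let $(A,B)$ be $\epsilon$-good and determined by the earlier batches, with $\epsilon$ small. Then
$$\|\mathrm{Shared}(A,B)-z_j\|=O(\epsilon+\eta).$$

*Proof.* We show that every fit is close to a multiple of $\xi_j$, and that some multiple is large.

*Decomposing the response.* Let $y$ be the real or imaginary part of $Y(sA,tB)$, where $(s,t)\in\mathcal S$. Then $|y|\le3$. Projecting onto the linear forms gives
$$y=c\,\xi_j+E+N,\qquad c=\mathbb E[y\xi_j],\qquad E=\sum_{l\neq j}\mathbb E[y\xi_l]\xi_l,\qquad \mathbb E[NX]=0.$$
By Lemma 4(a,b), $\|E\|=O(\epsilon)$. Also $\|c\xi_j+E\|\le3$, so (F1) gives $(\mathbb E|N|^p)^{1/p}\le CKp$.

Apply (F2) to each $NX_i$, to $E^2$, and to the real and imaginary parts of the three exponentials in (3). Let $\hat y$ be the response that the algorithm computes. For $C_0$ large enough,
$$\max_i|\langle N,X_i\rangle_n|\le\lambda_2/2,\qquad \|E\|_n\le2\|E\|,\qquad |\hat y-y|\le C\eta_0\ \text{ pointwise}.$$
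Thus $\hat y=(c\,m_j)^TX+E'+N$, where $\|E'\|_n=O(\epsilon+\eta)$.

*Bounding the lasso error.* We use the standard basic inequality (Bickel et al., 2009). Let $\hat b$ be the fit and $S$ the support of $m_j$. Put $\Delta=\hat b-c\,m_j$ and $x=\|\Delta^TX\|$. Optimality of $\hat b$ gives
$$\tfrac12\|\Delta^TX\|_n^2\le\langle E',\Delta^TX\rangle_n+\tfrac{\lambda_2}2\|\Delta\|_1+\lambda_2\big(2\|\Delta_S\|_1-\|\Delta\|_1\big).$$
The inner product is at most $\|E'\|_n^2+\frac14\|\Delta^TX\|_n^2$. Moreover $\|\Delta_S\|_1\le\sqrt{k+1}\,x/\rho$. Set
$$r=\|E'\|_n+\lambda_2\sqrt{k+1}/\rho=O(\epsilon+\eta).$$
Then
$$\tfrac14\|\Delta^TX\|_n^2+\tfrac{\lambda_2}2\|\Delta\|_1\le r^2+2rx.$$
Since $K^2\eta_0\le\lambda_2$, substituting into (9) gives
$$\tfrac12x^2\le4(r^2+2rx)+C(r^2+2rx)^2.$$
As $r$ is small, the term of order $r^2x^2$ can be absorbed on the left, and $x\le Cr$ follows. Every fit therefore satisfies
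$$\|\hat b^TX-c\,\xi_j\|=O(\epsilon+\eta),\qquad |\hat b_j-c/\sigma_j|=O(\epsilon+\eta).\tag{10}$$

*Finding a large coefficient.* Let $(a^*,b^*)$ attain the maximum that defines $\gamma_j$. The point $(a^*/[A]_j,\ b^*/[B]_j)$ lies in $[-\frac12,\frac12]^2$. Choose $(s,t)\in\mathcal S$ within $\gamma/24$ of it in both coordinates. By Lemma 4(b),
$$\big|D_j(s[A]_j,t[B]_j)\big|\ge\gamma/2.$$

For $l=j$, the product in Lemma 4(a) equals $\varphi_{U_1}\varphi_{U_2}\varphi_{U_3}$, where the $U_i$ are centered with variances at most $\frac14$, $\frac14$ and $1$. Since $|\varphi_U|\ge1-\frac12\mathbb EU^2$, its modulus is at least $(7/8)^2/2>1/3$. Hence $|\mathbb E[Y(sA,tB)\xi_j]|\ge\gamma/6$, and the real or the imaginary part has $|c|\ge\gamma/9$.

By (10) and $\sigma_j\le1$, the selected fit has $|\hat b_j|\ge\gamma/10$. For that fit and its own value of $c$,
$$\frac{\hat b^TX}{\hat b_j}-z_j=\frac{(\hat b^TX-c\,\xi_j)+(c/\sigma_j-\hat b_j)\,z_j}{\hat b_j}.$$
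By (10), this has norm $O(\epsilon+\eta)$. ∎

#### A.3.4 Proof of Theorem 5

Lemmas 6 and 7 give $\|\tilde z-z_j\|=O(\sqrt\eta)$. Hence $\|\tilde z\|\le2$ and $[\tilde z]_j\ge\rho/2$. Since $[z_j]$ is supported on $j$,
$$\Big(\sum_{l\ne j}[\tilde z]_l^4\Big)^{1/2}\le\sum_{l\ne j}[\tilde z]_l^2\le\|\tilde z-z_j\|^2=O(\eta).$$
The pair $(\tilde z/2,\tilde z/2)$ is therefore $O(\eta)$-good. A second application of Lemma 7 gives $\|\hat z-z_j\|=O(\eta)$. By (A2),
$$\|\widehat W_{\cdot j}-W^*_{\cdot j}\|_2\le\|\hat z-z_j\|/\rho=O(\eta).$$
The union bounds in Section A.3.1 cover all nodes at once. ∎

#### A.3.5 Proof of Proposition 6

Let the $\xi_l$ be logistic with unit variance. Put $X_i=\xi_i$ for $i<d$, and
$$X_d=w^TX_{-d}+\xi_d/2,$$
where $w$ is $k$-sparse and $\|w\|_2\le\frac12$. All these models share the order $1,\dots,d$, and all variances are at most $1$. Also
$$\|b^TX\|^2=\|b_{-d}+b_dw\|_2^2+b_d^2/4.$$
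Thus $|b_d|$ and $\|b_{-d}\|_2$ are both at most $2\|b^TX\|$, and (A2) holds with $\rho=1/3$.

The logistic log-density has bounded second derivative, and its first derivative has mean zero. By Taylor's theorem, the Kullback–Leibler divergence between the $n$-sample laws for $w$ and $w'$ is at most $Cn\|w-w'\|_2^2$.

The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives $M$ binary vectors of length $d-1$ and weight $k$, with pairwise Hamming distance at least $k/2$ and $\log M\ge c_1k\log(d/k)$. We may take $M\ge8$, since there are eight disjoint supports of size $k$.

Multiply these vectors by $\sqrt{c_2\log(d/k)/n}$. For a small absolute constant $c_2$, their norms are at most $\frac12$ and all pairwise divergences are at most $\frac16\log M$. By Fano's inequality, any rule for identifying $w$ fails on some member with probability at least
$$1-\frac16-\frac{\log2}{\log M}\ge\frac12.$$
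An estimate within half the minimum distance would identify $w$. That distance is at least a constant times $\sqrt{k\log(d/k)/n}$, which proves the claim. ∎
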